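\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\B{\mathcal{B}}
\def\gam{\gamma}
\def\sig{\sigma}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Finding the Sharpest Peak in Multivariable Mendelian Randomization: Statistical and Computational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Xu and Li (2024) proposed to recognize valid instruments in Mendelian randomization by the sharpness of their peak rather than by their number. They left the case of several exposures open. We determine the statistical and computational limits of this principle for $p$ instruments and $K$ exposures, where $K$ may grow with $p$. Each invalid effect has an arbitrary mean and a Gaussian dispersion $\sig$, and we assume neither plurality nor separation. With $s$ valid instruments, the minimax error is $(p/s)(K/p)^{\rho/2+o(1)}$ for an explicit $\rho\in(0,1)$. Consistency has a sharp threshold at $s=p(K/p)^{\rho/2}$. For Gaussian instrument strengths and a valid fraction $\alpha$, we also find the exact computational exponent. There is an integer $m^*$ such that a polynomial-time algorithm succeeds with $K^{\max(1,m^*/2)+o(1)}$ instruments, while statistical query and low-degree methods need $K^{m^*/2-o(1)}$. If $\sig$ is at least the bound $C_\beta$ on the causal signal, then $m^*=1$. Otherwise $m^*/2\sim\log(1/\alpha)/\log\{(C_\beta^2+\sig^2)/(C_\beta^2-\sig^2)\}$ as $\alpha\to0$.
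\end{abstract}
\noindent\textbf{Keywords}: Causal inference; Instrumental variable; Minimax rate; Multivariable Mendelian randomization; Pleiotropy; Statistical query.

\section{Introduction}

Mendelian randomization (MR) estimates causal effects by treating genetic variants as instrumental variables (IVs). Its multivariable form separates the effects of several exposures on one outcome \citep{BT15}. The main obstacle is pleiotropy. A variant that reaches the outcome through another pathway is an invalid IV, and such variants may far outnumber the valid ones.

Most remedies let the IVs vote. \citet{XL24} observed that a small group of valid IVs can be recognized even when it loses the vote. Valid IVs scatter around the causal effect by sampling error only, whereas invalid IVs carry additional variation. Their theory concerns one exposure, and they pose the multivariable case as an open question. We answer it by asking how many valid IVs the principle needs, how accurate it can be, and when the sharpest peak can be found in polynomial time.

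\subsection{Model set-up}
Let $\beta\in\R^K$ be the causal effect of $K$ exposures. In the linear, constant effects model, the associations of the $j$-th IV with the exposures and with the outcome satisfy
\[
\gam_{Y,j}=\beta^T\gam_{D,j}+\pi_j,\qquad j=1,\dots,p.
\]
The set $\V=\{j:\pi_j=0\}$ of valid IVs is unknown. Two independent association studies supply $\hat\gam_{D,j}\in\R^K$ and $\hat\gam_{Y,j}\in\R$. We divide all quantities for the $j$-th IV by the standard error $\sig_{Y,j}$ of $\hat\gam_{Y,j}$. Write $(X_j,Y_j)$ for the rescaled estimates and $(\gam_j,\Gamma_j)$ for the rescaled associations. We assume
\begin{equation}\label{model}
\Gamma_j=\beta^T\gam_j~\text{ if } j\in\V,\qquad \Gamma_j=\mu_j+\sig\xi_j~\text{ if } j\notin\V,
\end{equation}
where the $\xi_j$ are independent standard normal variables.

This is model (5) of \citet{XL24} with $K$ exposures. The means $\mu_j$ are unrestricted. They may depend on $\gam_j$, form a much higher false peak, or lie on top of the true one. An invalid effect with a larger variance, or with a further independent non-Gaussian component, is covered by conditioning on the extra component.

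\subsection{Existing identifiability assumptions and methods}
The majority rule \citep{Kang16} and the plurality rule \citep{Hartwig17,Guo18} identify a scalar effect by counting IVs. \citet{Burman26} give a limit theory for the smoothed mode when the number of IVs is fixed. Balanced pleiotropy \citep{Zhao20,Ye21} instead centers the invalid effects at zero. \citet{XL24} cover both settings. When both fail, they require $|\V|\ge\sqrt p$ and invalid means that are at least of order $\sqrt{\log p}$ standard deviations away from zero.

With several exposures there are no ratio estimates to cluster, because each IV determines a hyperplane. \citet{Mei26} develop generalized plurality and majority rules for fixed $K$ and $p$, and a procedure that searches over subsets of $K$ IVs. They also show that $K+1$ valid IVs identify $\beta$ from noiseless associations when the coefficients are continuously distributed. These results do not determine what is possible with many noisy associations.

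A related literature studies regression with outliers. If the outliers are arbitrary and form a fraction $1-\alpha>1/2$, one can only return a list of candidates \citep{KKK19}, and statistical query algorithms have complexity $K^{\mathrm{poly}(1/\alpha)}$ \citep{DKPPS21}. \citet{DGKPX26} establish rates and computational barriers when only the responses are contaminated. Neither setting gives the outliers a guaranteed dispersion.

\subsection{Rationale and our findings}
Sharpness is visible at high frequencies. After sampling error is removed, a valid IV contributes exactly one to the characteristic function of the residual $\Gamma_j-\beta^T\gam_j$. An invalid IV contributes at most $e^{-\sig^2t^2/2}$ at frequency $t$, whatever its mean. A higher frequency therefore suppresses the invalid IVs, at the price of amplifying the noise.

Our first finding is that balancing these two effects is minimax optimal for every $K=o(p)$ (Theorem \ref{thm-stat}). It gives a sharp threshold for the number of valid IVs without any separation condition.

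Our second finding concerns computation, since the peak must be sought in $\R^K$. Invalid IVs can hide the direction of $\beta$ by cancelling the low-order moments of the valid ones, but their dispersion limits how many moments they can cancel. Let $m^*$ be the first order at which cancellation is impossible. We compute $m^*$ asymptotically (Theorem \ref{thm-m}), give an algorithm that works with about $K^{\max(1,m^*/2)}$ IVs (Theorem \ref{thm-alg}), and prove matching lower bounds (Theorem \ref{thm-sq}). Dispersion thus reduces the exponent of $K$ from polynomial in $1/\alpha$ to logarithmic. It removes the computational barrier altogether once it is as large as the causal signal.

Several ingredients have precedents. High frequencies were used to estimate a null distribution by \citet{JC07}, \citet{CJ10} and \citet{KG24}, and our noise correction is of the type in \citet{Stef89}. \citet{CLS20} descend toward the least variable component of a regression mixture. The integer $m^*$ is a worst-case analogue of the generative exponent of \citet{DPLB24}. Iterating over low-dimensional moment subspaces is used by \citet{DIKZ25}. The computational lower bounds use the hidden-direction method of \citet{DKS17}.

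\subsection{Notations and organization}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\widehat f(t)=\int e^{itx}f(x)dx$. The variable $G$ is standard normal with density $\phi$, and $h_k$ is the $k$-th orthonormal Hermite polynomial. The Hermite tensors $H_k$ are defined by $\exp(z^Tx-z^Tz/2)=\sum_k\langle H_k(x),z^{\otimes k}\rangle/\sqrt{k!}$, so that $\langle H_k(x),u^{\otimes k}\rangle=h_k(u^Tx)$ for unit $u$. Constants $c,C>0$ never depend on $p$ or $K$.

Section \ref{sec-method} describes the methods, Section \ref{sec-theory} states the theory, and Section \ref{sec-diss} discusses its scope. All proofs are in the supplement that follows.

\section{Sharpest-peak methods for multivariable MR}\label{sec-method}
Suppose that $X_j\sim N(\gam_j,\Sigma_j)$ with known $\Sigma_j\preceq\sig_D^2I$, that $Y_j-\Gamma_j\sim N(0,1)$, and that $\|\beta\|\le C_\beta$. Define
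\begin{equation}\label{def-rho}
N=\frac pK,\qquad v=1+\sig_D^2C_\beta^2,\qquad \rho=\frac{\sig^2}{\sig^2+v},\qquad t_0^2=\frac{\log N}{\sig^2+v}.
\end{equation}
The frequency $t_0$ is chosen so that $e^{-\sig^2t_0^2/2}=N^{-1/2}e^{vt_0^2/2}=N^{-\rho/2}$. The basic statistic is
\[
Z_j^{(0)}(b,t)=\exp\{t^2(1+b^T\Sigma_jb)/2+it(Y_j-b^TX_j)\}.
\]
Given $(\gam_j,\Gamma_j)$, its mean is $e^{it(\Gamma_j-b^T\gam_j)}$. The sharpest-peak estimator is
\begin{equation}\label{def-hat}
\hat\beta\in\argmax_{\|b\|\le C_\beta}\widehat S(b),\qquad \widehat S(b)=\sum_{j=1}^p\int_{t_0}^{t_0+1}\mathrm{Re}\,Z_j^{(0)}(b,t)\,dt .
\end{equation}
It does not require the number of valid IVs. However, $\widehat S$ is not concave, and a grid search takes time exponential in $K$.

\subsection{Proposed algorithm}
We now replace the grid by a list whose size does not depend on $K$. Let $\Sigma_j=\sig_D^2I$ and define
\[
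Z_j^{(k)}(b,t)=Z_j^{(0)}(b,t)\,(1+\sig_D^2)^{k/2}H_k\Big(\frac{X_j+it\sig_D^2b}{\sqrt{1+\sig_D^2}}\Big).
\]
These tensors have the generating function
\[
\exp\{itY_j+t^2/2+(z-itb)^TX_j-\sig_D^2(z-itb)^T(z-itb)/2-z^Tz/2\}.
\]
Taking its expectation over the noise gives
\begin{equation}\label{unbiased}
\E[Z_j^{(k)}(b,t)\mid\gam_j,\Gamma_j]=e^{it(\Gamma_j-b^T\gam_j)}H_k(\gam_j).
\end{equation}

Enumerate as $f_1,f_2,\dots$ the Fej\'er windows $y\mapsto[\sin\{n(y-y_0)\}/\{n(y-y_0)\}]^2$, with $n$ a positive integer and $y_0$ rational. Each $\widehat f_l$ is bounded and has compact support. Put
\[
Z_{j,l,k}(b)=\frac1{2\pi}\int\widehat f_l(-t)Z_j^{(k)}(b,t)\,dt .
\]
This is a real tensor, which we view as a $K\times K^{k-1}$ matrix. By (\ref{unbiased}), it is unbiased for $f_l(\Gamma_j-b^T\gam_j)H_k(\gam_j)$. Let $\bar Z_{l,k}$ and $\bar Z'_{l,k}$ be its averages over two disjoint batches of IVs, and set
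\begin{equation}\label{def-W}
\widehat W(b)=\text{the symmetric part of }\sum_{l=1}^L\sum_{k=1}^m\bar Z_{l,k}(b)\,\bar Z'_{l,k}(b)^T .
\end{equation}
We will show that a leading eigenvector of $\widehat W(b)$ correlates with $\beta-b$.

\medskip
\noindent\textbf{Algorithm 1.} Sharpest-peak search in polynomial time.

\noindent\emph{Input}: the summary data, $(\sig,\sig_D,C_\beta)$, integers $m,L$, and a radius $\zeta>0$. Set $J=4L^3$, $h=\zeta/J$ and $R=\lceil C_\beta^2/h^2\rceil$. Split the IVs into $2R+1$ batches of equal size, discarding any remainder.

\noindent\underline{Step 1.} Build the candidates. Start from $\B_0=\{0\}$. In round $i=1,\dots,R$, use batches $2i-1$ and $2i$ to compute $\widehat W(b)$ for each $b\in\B_{i-1}$. Let $\B_i$ consist of $\B_{i-1}$ and the projections onto $\{\|b\|\le C_\beta\}$ of all points $b\pm hw$, where $w$ ranges over the top $\min(J,K)$ unit eigenvectors of $\widehat W(b)$.

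\noindent\underline{Step 2.} Select the sharpest candidate. Let $\bar Z^{(k)}$ be the average of $Z_j^{(k)}$ over the last batch, and let $\hat b$ maximize $\mathrm{Re}\,\bar Z^{(0)}(b,t_0)$ over $\B_R$.

\noindent\underline{Step 3.} Correct it. Return
\[
\tilde\beta=\hat b+\frac{\mathrm{Im}\,\bar Z^{(1)}(\hat b,t_0)}{t_0\,\mathrm{Re}\,\bar Z^{(0)}(\hat b,t_0)} .
\]

\begin{remark}
The list has at most $(2J+1)^R$ elements. For fixed tuning parameters, Algorithm 1 uses $O(pK^{m+1})$ operations, counting a one-dimensional integral as one operation.
\end{remark}

\section{Theoretical justifications}\label{sec-theory}

\begin{condition}[Gaussian noises and dispersed invalid effects]\label{cond1}
The constants $\sig,\sig_D,C_\beta>0$ are fixed. Model (\ref{model}) holds with $\|\beta\|\le C_\beta$. The errors $X_j-\gam_j\sim N(0,\Sigma_j)$ and $Y_j-\Gamma_j\sim N(0,1)$ and the variables $\xi_j$ are mutually independent, and independent of $\V$ and $(\gam_j,\mu_j)_{j\le p}$. The matrices $\Sigma_j\preceq\sig_D^2I$ are known.
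\end{condition}

\subsection{The minimax rate under arbitrary instrument strengths}
In this subsection $\V$, $\gam_j$ and $\mu_j$ are deterministic.

\begin{condition}[Relevance]\label{cond2}
For constants $A\ge1$ and $a\in[0,1)$, and $s=pN^{-a}$, every unit vector $u$ satisfies
\[
\sum_{j=1}^p(u^T\gam_j)^2\le Ap,\qquad \sum_{j\in\V}\min\{(u^T\gam_j)^2,1\}\ge s/A .
\]
\end{condition}

Thus $s$ is the effective number of valid IVs in the least favorable direction. No individual IV needs to be strong. Let $\Theta$ be the set of models satisfying Conditions \ref{cond1} and \ref{cond2}.

\begin{theorem}[Minimax rate and threshold]\label{thm-stat}
Let $N=p/K\to\infty$ and fix $\eta>0$.
\begin{itemize}
\item[(a)] The estimator (\ref{def-hat}) satisfies
\[
\sup_\Theta\P\big(\|\hat\beta-\beta\|>N^{a-\rho/2+\eta}\big)\to0 .
\]
\item[(b)] Let $\Sigma_j=\sig_D^2I$, and let $A$ exceed an absolute constant. There is $c>0$ such that, for large $N$, every estimator $\check\beta$ satisfies
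\[
\sup_\Theta\P\big(\|\check\beta-\beta\|\ge c\min\{1,N^{a-\rho/2-\eta}\}\big)\ge1/2 .
\]
\end{itemize}
\end{theorem}

The minimax error is therefore $(p/s)(K/p)^{\rho/2+o(1)}$ when $a<\rho/2$. No estimator is uniformly consistent when $a>\rho/2$. The threshold is
\[
s^*=p\,(K/p)^{\rho/2}=p^{1-\rho/2}K^{\rho/2}.
\]

\begin{remark}
Take $K=1$ and common standard errors. Condition 4 of \citet{XL24} requires $\sig\ge c_1\sqrt v$. At equality, $\rho=c_1^2/(1+c_1^2)$. Hence their separation condition can be dropped above $p^{1-\rho/2}$ valid IVs, and cannot be dropped below it. The threshold tends to $p^{3/4}$ as $c_1\downarrow1$, and approaches their $\sqrt p$ only as $c_1\to\infty$.
\end{remark}

\subsection{Further results on polynomial-time estimation}
For computation we use Gaussian strengths, as in the first simulation design of \citet{XL24}.

\begin{condition}[Gaussian strengths]\label{cond3}
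The triples $(\gam_j,\mu_j,1\{j\in\V\})$ are i.i.d., with $\gam_j\sim N(0,I_K)$ and $\Sigma_j=\sig_D^2I$. The event $\{j\in\V\}$ is independent of $\gam_j$ and has probability at least a constant $\alpha\in(0,1)$. The dependence of $\mu_j$ on $\gam_j$ is arbitrary.
\end{condition}

Here $C_\beta^2$ bounds the variance of the part of $\Gamma_j$ that passes through the exposures. As $p/K\to\infty$, Condition \ref{cond2} holds with $a=0$ with probability tending to one; see (\ref{smallball}). So $p\gg K$ is statistically sufficient, whatever $\alpha$ and $\sig$.

Put $\kappa=\sig/C_\beta$. Call a law of $(G,\Gamma)$ \emph{admissible} if it has the following form. With probability $\alpha$, independently of $G$, we have $\Gamma=G$. Otherwise $\Gamma=\mu+\kappa\xi$, where $\mu$ may depend on $G$ and $\xi\sim N(0,1)$ is independent of $(G,\mu)$. The law \emph{cancels $m$ moments} if
\[
\E[h_k(G)\mid\Gamma]=0,\qquad k=1,\dots,m .
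\]
Define $m^*=m^*(\alpha,\kappa)$ as the smallest $m\ge1$ for which no admissible law cancels $m$ moments.

\begin{theorem}[The cancellation order]\label{thm-m}
The integer $m^*$ is finite. If $\sig\ge C_\beta$, then $m^*=1$ for every $\alpha$. If $\sig<C_\beta$, then as $\alpha\to0$,
\[
\frac{m^*}2=(1+o(1))\,\frac{\log(1/\alpha)}{\log\{(C_\beta^2+\sig^2)/(C_\beta^2-\sig^2)\}} .
\]
\end{theorem}

The next two theorems show that $m^*$ governs computation for every fixed $\alpha$, and not only in this limit.

\begin{theorem}[Guarantee for Algorithm 1]\label{thm-alg}
Fix $\eta\in(0,\rho/2)$. Run Algorithm 1 with $m=m^*$, $\zeta=\min\{C_\beta,\sqrt{\eta(\sig^2+v)}\}$ and any sufficiently large fixed $L$. If $p\to\infty$ and $p\ge K^{\max(1,m^*/2)+\eta}$, then
\[
\P\big(\|\tilde\beta-\beta\|>N^{-\rho/2+\eta}\big)\to0
\]
uniformly over all models satisfying Conditions \ref{cond1} and \ref{cond3}.
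\end{theorem}

Algorithm 1 thus meets the error bound of the exhaustive search. For the converse we use two standard models of efficient computation. A \emph{statistical query} algorithm \citep{Kearns98,Feldman17} adaptively submits functions $F(X_j,Y_j)$ with values in $[-1,1]$. It receives their means up to an adversarial error $\vartheta$, which represents about $\vartheta^{-2}$ IVs. A statistic has \emph{degree at most $D$} if it is a sum of square-integrable functions that each involve at most $D$ IVs. This class includes all polynomials of degree $D$ in the data \citep{Brennan21}.

\begin{theorem}[Computational lower bounds]\label{thm-sq}
For every small $\eta>0$ there is $c>0$ such that the following hold as $K\to\infty$, over models satisfying Conditions \ref{cond1} and \ref{cond3}.
\begin{itemize}
\item[(a)] Suppose a statistical query algorithm with $\vartheta\ge K^{-m^*/4+\eta}$ estimates $\beta$ to within $C_\beta/2$ with probability at least $1/2$ in every model. Then it makes at least $\exp(K^c)$ queries.
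\item[(b)] There are a prior on models with $\|\beta\|=C_\beta$, and a law $P_0$ under which $X_j$ and $Y_j$ are independent, with the following property. If $p\le K^{m^*/2-\eta}$, every statistic $F$ of degree at most $K^c$ satisfies $|\E_{\rm prior}F-\E_0F|\le o(1)\{\mathrm{Var}_0F\}^{1/2}$.
\end{itemize}
\end{theorem}

Together, these results describe a phase transition at $\sig=C_\beta$. If pleiotropy is at least as variable as the causal signal, then $K^{1+o(1)}$ IVs suffice in polynomial time, however small the fixed fraction of valid IVs. If it is less variable, the peak still identifies $\beta$ from $p\gg K$ IVs. The number needed by these efficient methods is then $K^{\max(1,m^*/2)+o(1)}$, and the exponent grows without bound as $\alpha\to0$.

\section{Discussion}\label{sec-diss}
The sharpest-peak principle extends to any number of exposures and needs no separation between valid and invalid IVs. Two quantities describe its limits: $\rho$ for estimation and $m^*$ for computation.

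The results have restrictions. We assume exactly Gaussian, independent summary statistics and a known lower bound on the dispersion. The case with no valid IV, which \citet{XL24} treat under balanced pleiotropy, is outside our model. The minimax rate is determined up to a factor $N^{o(1)}$ and is a worst case over strengths; under Condition \ref{cond3} a better rate may be possible. Theorem \ref{thm-sq} concerns two broad classes of algorithms, not all polynomial-time algorithms. Finally, the constants in Algorithm 1 are large, and we report no numerical study. A practical implementation, and the exponent for non-Gaussian strengths, remain open.

\appendix
\section*{Supplement: proofs}

\section{Proof of Theorem \ref{thm-stat}}

\subsection{Upper bound}
Write $\delta=\beta-b$. A valid IV contributes to $\E\widehat S(b)$ the amount
\[
\int_{t_0}^{t_0+1}\cos(t\delta^T\gam_j)\,dt\le\Big|\frac{\sin(\delta^T\gam_j/2)}{\delta^T\gam_j/2}\Big|\le1-c\min\{(\delta^T\gam_j)^2,1\},
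\]
and it contributes one at $b=\beta$. An invalid IV contributes
\[
\int_{t_0}^{t_0+1}e^{-\sig^2t^2/2}\cos\{t(\mu_j-b^T\gam_j)\}\,dt,
\]
which differs from its value at $\beta$ by at most $N^{-\rho/2}(t_0+1)|\delta^T\gam_j|$. Condition \ref{cond2} and $\|\delta\|\le2C_\beta$ give
\begin{equation}\label{curv}
\E\widehat S(\beta)-\E\widehat S(b)\ge cs\|\delta\|^2-CpN^{-\rho/2}(t_0+1)\|\delta\| .
\end{equation}

Let $\Delta(b)=(\widehat S-\E\widehat S)(b)-(\widehat S-\E\widehat S)(\beta)$, and put
\[
\omega=(t_0+1)^2e^{v(t_0+1)^2/2}=N^{(1-\rho)/2+o(1)}.
\]
On the parameter ball, the $j$-th summand of $\widehat S$ changes between $b$ and $b'$ by at most $C\omega\{|X_j^T(b-b')|+\|b-b'\|\}$. Let $\mathbf X$ be the matrix with rows $X_j^T$. Given the data, the symmetrized process is sub-Gaussian for the metric $C\omega(\|\mathbf X\|+\sqrt p)\|b-b'\|$. Also $\E\|\mathbf X\|\le C\sqrt p$, by Condition \ref{cond2} and the usual bound for Gaussian matrices. Symmetrization and Dudley's entropy bound on a ball in $\R^K$ yield
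\[
\E\sup_{\|b-\beta\|\le2x}|\Delta(b)|\le C\omega x\sqrt{pK}=x\,pN^{-\rho/2+o(1)},
\]
where $b$ stays in the parameter ball.

Take $x\ge N^{a-\rho/2+\eta}$. If $x<\|\hat\beta-\beta\|\le2x$, then (\ref{curv}) and $\widehat S(\hat\beta)\ge\widehat S(\beta)$ force $\Delta(\hat\beta)\ge csx^2/2$ for large $N$. By Markov's inequality this has probability at most $N^{a-\rho/2+o(1)}/x$. Summing over $x=2^lN^{a-\rho/2+\eta}$, $l\ge0$, proves (a).

\subsection{Lower bound}
We construct exponentially many priors under which the data have almost the same law. It suffices to prove the claim with $4\eta$ in place of $\eta$.

\emph{The priors.} Let $r_0<\min(1,C_\beta/2)$ be a small constant depending on $\eta$, and set
\[
r=\min\{r_0,N^{a-\rho/2-4\eta}\},\qquad \beta_0=C_\beta-r_0,\qquad \epsilon=N^{-a}/2 .
\]
For $\|\delta\|\le r$ let $\beta=\beta_0e_1+\delta$. Fix a symmetric density $\nu$ whose Fourier transform is smooth and supported in $[-1,1]$. The normalized square of the Fourier transform of an even smooth bump is such a density. Let $\varpi(g,y)$ be the density proportional to $(1+g^2)^{-3}(1+y^2)^{-1}$.

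Generate the IVs independently, with $\gam=(g,z)$ and $z\sim N(0,I_{K-1})$. Put $d=(\delta_2,\dots,\delta_K)^Tz$. With probability $\epsilon$ the IV is valid and $g\sim\nu$, so that $\Gamma-\beta_0g=\delta_1g+d$. Otherwise, given $z$, draw $(g,\mu-\beta_0g)$ from $\varpi-q/(1-\epsilon)$, where $q$ is defined next.

Let $\chi$ be an even smooth cutoff, equal to one on $[-t_0,t_0]$ and zero outside $[-t_0-1,t_0+1]$, with derivatives bounded uniformly in $N$. If $|d|>rN^\eta$, replace $\chi$ by zero. Define
\[
D(u,t)=\widehat\nu(u+\delta_1t)e^{idt}-\widehat\nu(u),\qquad \widehat q(u,t)=\epsilon D(u,t)\chi(t)e^{\sig^2t^2/2}.
\]
Then $q$ is real and has integral zero. For $\delta=0$ we have $q=0$.

\emph{Fourier bounds.} Write $\|F\|_*=\|(1-\partial_u^2)^3(1-\partial_t^2)F\|_{L^1}$. Fourier inversion gives
\begin{equation}\label{star}
|f|\le C\|\widehat f\|_*\,\varpi\quad\text{pointwise}.
\end{equation}
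The function $D$ vanishes unless $|u|\le1+r_0|t|$. With $x=|\delta_1|+|d|$, it and all its derivatives appearing in $\|\cdot\|_*$ are bounded by $C(1+|t|)x(1+x)$. When $|d|\le rN^\eta$, this is at most $C(1+|t|)rN^{2\eta}$. Since $\epsilon r\le N^{-\rho/2-4\eta}$,
\[
\|\widehat q\|_*\le\epsilon rN^{2\eta+\rho/2+o(1)}\to0 .
\]
By (\ref{star}), $|q|\le\varpi/2$ for large $N$, and the priors are well defined.

Given $z$, let $P_{\delta,z}$ be the density of $(X^{(1)},Y-\beta_0X^{(1)})$, where $X^{(1)}$ is the first coordinate of $X$. The density $P_{0,z}$ is at least $c\varpi$, because it contains $\varpi/2$ convolved with a fixed Gaussian. The difference $f=P_{\delta,z}-P_{0,z}$ satisfies
\[
\widehat f(u,t)=\epsilon D(u,t)\{1-\chi(t)\}\exp\{-t^2/2-\sig_D^2(u-\beta_0t)^2/2\}.
\]
On the support of $D$, the exponential is at most $\exp\{-(v-Cr_0)t^2/2+C|t|\}$. If $|d|\le rN^\eta$, only $|t|\ge t_0$ contributes. For $r_0$ small enough,
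\[
\|\widehat f\|_*\le\epsilon rN^{3\eta-(1-\rho)/2+o(1)}\le N^{-1/2-\eta+o(1)} .
\]
If $|d|>rN^\eta$, we have $\|\widehat f\|_*\le C(1+d^2)$.

By (\ref{star}), the chi-squared divergence of $P_{\delta,z}$ from $P_{0,z}$ is at most $C\|\widehat f\|_*^2$. The variable $d$ is centered Gaussian with standard deviation at most $r$. So the second case contributes less than any power of $1/N$ to the average over $z$. The other coordinates of $X$ are $z$ plus independent noise, and revealing $z$ can only increase divergence. Hence the Kullback--Leibler divergence between the laws of all $p$ IVs under $\delta$ and under $0$ is $p\cdot o(1/N)=o(K)$, uniformly in $\delta$.

\emph{The priors concentrate on $\Theta$.} We have $\E g^2\le C$, and the $z_j$ are i.i.d.\ Gaussian. So the first inequality in Condition \ref{cond2} holds with probability at least $0.95$ when $A$ exceeds an absolute constant.

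The valid $\gam_j$ are i.i.d., and their unit projections have variance bounded below and fourth moment bounded above. The Paley--Zygmund inequality gives $\E\min\{(u^T\gam_j)^2,1\}\ge c$. By symmetrization and contraction, conditionally on $\V$,
\begin{equation}\label{smallball}
\E\sup_{\|u\|=1}\Big|\sum_{j\in\V}\big[\min\{(u^T\gam_j)^2,1\}-\E\min\{(u^T\gam_j)^2,1\}\big]\Big|\le C\sqrt{K|\V|}.
\end{equation}
Since $|\V|/s\to1/2$ in probability and $s/K\to\infty$, the second inequality in Condition \ref{cond2} holds with probability tending to one.

\emph{Conclusion.} The ball of radius $r$ contains an $r/8$-separated set of at least $8^K$ points. Draw $\delta$ uniformly from it. By Fano's inequality, any estimator has error at least $r/16$ with probability at least
\[
1-\frac{o(K)+\log2}{K\log8}\ge\frac23-o(1).
\]
Subtracting the prior probability of leaving $\Theta$ leaves more than $1/2$. Conditioning on $\beta$, $\V$ and $(\gam_j,\mu_j)_{j\le p}$ proves (b). \qed

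\section{Proof of Theorem \ref{thm-m}}
Let $\psi_k(x)=h_k(\sqrt2x)e^{-x^2/2}$ be the Hermite functions. We use the classical facts
\begin{equation}\label{herm}
\int\psi_k\psi_l=\sqrt\pi\,1\{k=l\},\qquad \widehat\psi_k=\sqrt{2\pi}\,i^k\psi_k,\qquad |\psi_k|\le1,
\end{equation}
the last of which is due to \citet{Indritz61}. Mehler's formula gives $\sum_k\Lambda^{-k}h_k(x)^2=(1-\Lambda^{-2})^{-1/2}e^{x^2/(1+\Lambda)}$ for $\Lambda>1$. Hence
\begin{equation}\label{mehler}
|h_k(x)|\le C_\Lambda\Lambda^{k/2}\exp\Big\{\frac{x^2}{2(1+\Lambda)}\Big\}.
\end{equation}

Suppose that an admissible law cancels $m$ moments. For every polynomial $P$ of degree at most $m$ with $\E P(G)=0$, we have $\E[P(G)e^{it\Gamma}]=0$. Separating the valid and invalid parts gives
\begin{equation}\label{cert}
\alpha\,\big|\E[P(G)e^{itG}]\big|\le e^{-\kappa^2t^2/2}\,\E|P(G)|\qquad\text{for all }t .
\end{equation}
With $P(g)=g$ this implies $\alpha|t|e^{-t^2/2}\le e^{-\kappa^2t^2/2}$, which fails for large $t$ if $\kappa\ge1$. So $m^*=1$ in that case. From now on let $\kappa<1$ and $\Lambda_*=(1+\kappa^2)/(1-\kappa^2)$.

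\emph{Upper bound on $m^*$.} Fix $1<\Lambda_1<\Lambda<\Lambda_*$. Let $m$ be even, and apply (\ref{cert}) to
\[
P(g)=h_m(\sqrt2g)-\E h_m(\sqrt2G).
\]
By (\ref{herm}), $\E[P(G)e^{itG}]=i^m\{h_m(\sqrt2t)-h_m(0)\}e^{-t^2/2}$ and $|h_m(0)|\le1$. By (\ref{mehler}), $\E|P(G)|\le C\Lambda_1^{m/2}$. Therefore
\[
|h_m(x)|\le1+C\alpha^{-1}\Lambda_1^{m/2}e^{(1-\kappa^2)x^2/4}\qquad\text{for all }x .
\]
Put $x=\sqrt{1+\Lambda}\,G$ and take expectations. The exponential is integrable because $\Lambda<\Lambda_*$. The generating function of the $h_k$ gives
\[
\E h_m(\sqrt{1+\Lambda}\,G)=\Lambda^{m/2}\Big\{2^{-m}\binom m{m/2}\Big\}^{1/2}\ge\frac{\Lambda^{m/2}}{\sqrt{m+1}} .
\]
Thus $(\Lambda/\Lambda_1)^{m/2}\le C\sqrt{m+1}/\alpha$, with $C$ independent of $m$ and $\alpha$. This shows that $m^*$ is finite. Letting $\alpha\to0$, and then $\Lambda\uparrow\Lambda_*$ and $\Lambda_1\downarrow1$, gives $\limsup m^*/\log(1/\alpha)\le2/\log\Lambda_*$.

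\emph{Lower bound on $m^*$.} Fix $\Lambda>\Lambda_*$, and let $\phi_\kappa$ be the $N(0,\kappa^2)$ density. Define real functions $d_l$ by
\[
\widehat d_l(t)=e^{\kappa^2t^2/2}\widehat\psi_l(t)=\sqrt{2\pi}\,i^lh_l(\sqrt2t)e^{-(1-\kappa^2)t^2/2}.
\]
Then $d_l*\phi_\kappa=\psi_l$ and $\int d_l=\int\psi_l$. Since $1/(1+\Lambda)<(1-\kappa^2)/2$, inequality (\ref{mehler}) and $h_l'=\sqrt l\,h_{l-1}$ give
\[
\|d_l\|_{L^1}\le C\big(\|\widehat d_l\|_{L^2}+\|\widehat d_l^{\,\prime}\|_{L^2}\big)\le C(l+1)\Lambda^{l/2}.
\]
Set
\[
f(g,\mu)=\frac1{\sqrt\pi}\sum_{l=0}^m\psi_l(g)\Big\{\phi(\mu)\int\psi_l-d_l(\mu)\Big\},\qquad
U(\mu)=\sum_{l=0}^m\big\{\|d_l\|_{L^1}\phi(\mu)+|d_l(\mu)|\big\}.
\]
We have $|f(g,\mu)|\le U(\mu)$, $\int f(g,\mu)d\mu=0$ and $\|U\|_{L^1}\le C(m+1)^2\Lambda^{m/2}$. If $\alpha\|U\|_{L^1}\le1-\alpha$, then
\[
\frac{U(\mu)}{\|U\|_{L^1}}+\frac\alpha{1-\alpha}f(g,\mu)
\]
is a probability density in $\mu$ for every $g$. Use it as the law of $\mu$ given $G=g$ for the invalid component.

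For $1\le k\le m$, the function $h_k\phi$ lies in the span of $\psi_0,\dots,\psi_m$ and has integral zero. By the orthogonality in (\ref{herm}),
\[
\int h_k(g)\phi(g)\,\{f(g,\cdot)*\phi_\kappa\}(y)\,dg=-h_k(y)\phi(y).
\]
So the invalid component contributes $-\alpha h_k(y)\phi(y)\,dy$ to the signed measure $\E[h_k(G)1\{\Gamma\in dy\}]$. The valid component contributes its negative. Hence $m$ moments can be cancelled whenever $C\alpha(m+1)^2\Lambda^{m/2}\le1-\alpha$. Letting $\alpha\to0$ and then $\Lambda\downarrow\Lambda_*$ completes the proof. \qed

\section{Proof of Theorem \ref{thm-alg}}
Throughout, $m=m^*$. The first lemma makes the failure of cancellation uniform.

\begin{lemma}\label{lem-cert}
For all sufficiently large $L$ the following holds. Let $\tau\in[\zeta,C_\beta]$. Let $Q=\tau G$ with probability $\alpha'\ge\alpha$, independently of $G$. Otherwise let $Q=\mu+\sig\xi$, where $\mu$ is arbitrary and $\xi\sim N(0,1)$ is independent of $(G,\mu)$. Then
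\[
\max_{l\le L,\ 1\le k\le m}|\E[f_l(Q)h_k(G)]|\ge1/L .
\]
\end{lemma}

\begin{proof}
Mix the law, with weight $1-\alpha/\alpha'$, with an invalid component having $\mu=0$. This multiplies every expectation by $\alpha/\alpha'\le1$, so we may assume $\alpha'=\alpha$.

If the claim fails, there is a sequence of such laws along which $\E[f_l(Q)h_k(G)]\to0$ for every $l$ and every $1\le k\le m$. Pass to a subsequence on which $\tau$ converges and the law of $(G,\mu)$ converges weakly on $\R\times[-\infty,\infty]$. The $f_l$ are continuous and vanish at infinity, and $G$ has a fixed law. So these expectations are zero in the limit, with $f_l(\pm\infty)=0$.

A finite signed measure that annihilates all the $f_l$ has zero convolution with each Fej\'er kernel, and is therefore zero. Hence $\E[h_k(G)1\{Q\in B\}]=0$ for all Borel $B\subset\R$. Because $\E h_k(G)=0$, we also have $\E[h_k(G)1\{|Q|=\infty\}]=0$. Replacing infinite values of $\mu$ by zero thus preserves the cancellation.

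Finally put $\Gamma=Q/\tau$. Its invalid component has dispersion $\sig/\tau\ge\kappa$, and the excess can be absorbed into $\mu$. This admissible law cancels $m^*$ moments, which is a contradiction.
\end{proof}

Define
\[
M_{l,k}(b)=\E[f_l(\Gamma_j-b^T\gam_j)H_k(\gam_j)],\qquad W(b)=\sum_{l\le L}\sum_{1\le k\le m}M_{l,k}(b)M_{l,k}(b)^T .
\]
By Bessel's inequality, $\sum_k\|M_{l,k}(b)\|_F^2\le1$. So $W(b)$ is positive semidefinite with trace at most $L$.

\begin{lemma}\label{lem-conc}
Under the conditions of Theorem \ref{thm-alg}, $\sup_{\|b\|\le C_\beta}\E\|\widehat W(b)-W(b)\|\to0$ uniformly over the models.
\end{lemma}

\begin{proof}
We use Theorem I of \citet{Tropp16}. For independent centered $d_1\times d_2$ matrices $S_j$, and $\ell=4(1+2\lceil\log(d_1+d_2)\rceil)$,
\[
\Big(\E\Big\|\sum_jS_j\Big\|^2\Big)^{1/2}\le\Big(\ell\max\Big\{\Big\|\sum_j\E S_jS_j^T\Big\|,\Big\|\sum_j\E S_j^TS_j\Big\|\Big\}\Big)^{1/2}+\ell\big(\E\max_j\|S_j\|^2\big)^{1/2}.
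\]
Fix $b,l,k$, and write $Z_j=Z_{j,l,k}(b)$ and $M=M_{l,k}(b)$. The batch size $n$ is of order $p$ and eventually exceeds $K$. Below, $\lesssim$ hides powers of $\log n$.

The frequencies involved are bounded, so $|Z_j^{(0)}|\le C$. The vector $X_j/\sqrt{1+\sig_D^2}$ is standard normal. For a symmetric tensor $V$ and a complex vector $w$,
\[
\langle H_k(x+w),V\rangle=\sum_{i=0}^k\Big\{\binom ki\Big/i!\Big\}^{1/2}\langle w^{\otimes i}\otimes H_{k-i}(x),V\rangle .
\]
Orthogonality and Gaussian hypercontractivity therefore give, for every tensor $V$ and $q\ge2$,
\begin{equation}\label{hyper}
(\E|\langle Z_j,V\rangle|^q)^{1/q}\le Cq^{k/2}\|V\|_F .
\end{equation}
Let $B$ be a fixed matrix with $K^{k-1}$ columns and at most $K^k$ rows. Apply (\ref{hyper}) entrywise, with $q=2$ for the first two bounds below and with $q$ of order $\log n$ for the third. For unit vectors $u$ and $w$,
\begin{gather*}
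\E\|u^TZ_jB^T\|^2\le C\|B\|_F^2,\qquad \E\|Z_jB^Tw\|^2\le CK\|B\|^2,\\
\E\max_{j\le n}\|Z_jB^T\|_F^2\lesssim K\|B\|_F^2 .
\end{gather*}
Put $E=\bar Z_{l,k}-M$ and $E'=\bar Z'_{l,k}-M$. Since $n\ge K$, Tropp's inequality gives
\begin{equation}\label{EB}
\E\|EB^T\|^2\lesssim(\|B\|_F^2+K\|B\|^2)/n .
\end{equation}
Taking $B=M$ gives $\E\|EM^T\|^2\lesssim K/n$. Taking $B=I$ gives $\E\|E\|^2\lesssim(K^{k-1}+K)/n$. Also $\E\|E\|_F^2\le CK^k/n$ by (\ref{hyper}). The same bounds hold for $E'$, which is independent of $E$. Conditioning on $E'$ and taking $B=E'$ in (\ref{EB}), we obtain
\[
\E\|EE'^T\|^2\lesssim K^{\max(k,2)}/n^2 .
\]
Now $\bar Z_{l,k}\bar Z_{l,k}'^T-MM^T=EM^T+ME'^T+EE'^T$. Each term tends to zero because $p\ge K^{\max(1,m/2)+\eta}$ and $p\to\infty$.
\end{proof}

\emph{Step 1 finds a point near $\beta$.} Let $b$ be the point of $\B_{i-1}$ closest to $\beta$, and put $\tau=\|\beta-b\|$. Since $0\in\B_{i-1}$, we have $\tau\le C_\beta$. The point $b$ is independent of the batches used in round $i$. By Lemma \ref{lem-conc}, with probability tending to one,
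\[
\|\widehat W(b)-W(b)\|\le1/(8L^2)
\]
in each of the $R$ rounds. We work on this event.

Suppose $\tau\ge\zeta$, and let $u=(\beta-b)/\tau$. Apply Lemma \ref{lem-cert} with $G=u^T\gam_j$ and $Q=\Gamma_j-b^T\gam_j$. For some $l,k$ it gives $|\langle M_{l,k}(b),u^{\otimes k}\rangle|\ge1/L$. Hence $u^TW(b)u\ge L^{-2}$ and $u^T\widehat W(b)u\ge7/(8L^2)$.

By the trace bound, the eigenvalues of $\widehat W(b)$ beyond the first $J$ are at most $L/J+1/(8L^2)=3/(8L^2)$. Its largest eigenvalue is at most $2L$. So the squared projection of $u$ on the retained eigenvectors is at least $1/(4L^3)=1/J$. One of these eigenvectors, say $w$, has $|u^Tw|\ge1/J$. With the right sign,
\[
\|\beta-(b\pm hw)\|^2\le\tau^2-2h\tau/J+h^2\le\tau^2-h^2 .
\]
Projection onto the parameter ball does not increase this distance. The lists are nested and $Rh^2\ge C_\beta^2$. Therefore $\B_R$ contains a point within $\zeta$ of $\beta$.

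\emph{Steps 2 and 3 attain the rate.} Condition on $\B_R$, whose size is bounded. Let $\alpha'\ge\alpha$ be the probability of validity, and put $\lambda(b)=\alpha'\exp(-t_0^2\|\beta-b\|^2/2)$. By (\ref{unbiased}), the valid IVs contribute $\lambda(b)$ to $\E\bar Z^{(0)}(b,t_0)$ and $it_0\lambda(b)(\beta-b)$ to $\E\bar Z^{(1)}(b,t_0)$. The invalid IVs contribute terms of norm at most $Ce^{-\sig^2t_0^2/2}=CN^{-\rho/2}$. The total variance of either average is at most
\[
Ce^{vt_0^2}(K+t_0^2)/p\le N^{-\rho+o(1)}.
\]
Hence, with probability tending to one and for all $b\in\B_R$,
\[
|\mathrm{Re}\,\bar Z^{(0)}(b,t_0)-\lambda(b)|+\|\mathrm{Im}\,\bar Z^{(1)}(b,t_0)-t_0\lambda(b)(\beta-b)\|\le N^{-\rho/2+\eta/4}.
\]
Some candidate has $\lambda(b)\ge\alpha e^{-t_0^2\zeta^2/2}\ge\alpha N^{-\eta/2}$. Since $\eta<\rho/2$, the selected one has $\lambda(\hat b)\ge\alpha N^{-\eta/2}/2$ for large $N$. Substituting into Step 3 gives $\|\tilde\beta-\beta\|\le CN^{-\rho/2+3\eta/4}$. \qed

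\section{Proof of Theorem \ref{thm-sq}}
Take an admissible law that cancels $m^*-1$ moments. For a unit vector $u$, draw $\gam_j\sim N(0,I_K)$ and put $G=u^T\gam_j$. Draw $\Gamma$ given $G$ from that law, and set $\Gamma_j=C_\beta\Gamma$. This model satisfies Conditions \ref{cond1} and \ref{cond3} with $\beta=C_\beta u$. Let $P_u$ be the law of $(X_j,Y_j)$. The marginal laws of $X_j$ and $Y_j$ do not depend on $u$; let $P_0$ be their product.

Put $\theta=(1+\sig_D^2)^{-1/2}<1$ and $g_k(y)=\E[h_k(G)\mid Y_j=y]$. Then $\E g_k(Y_j)^2\le1$, and $g_k=0$ for $1\le k<m^*$. By Mehler's formula,
\[
\ell_u:=\frac{dP_u}{dP_0}-1=\sum_{k\ge m^*}\theta^kg_k(Y_j)\,h_k(\theta u^TX_j).
\]
Consequently
\begin{equation}\label{corr}
|\E_0[\ell_u\ell_{u'}]|\le\sum_{k\ge m^*}\theta^{2k}|u^Tu'|^k\le C|u^Tu'|^{m^*}.
\end{equation}

(a) Let $\eta'=\eta/m^*$. Independent uniform unit vectors satisfy $\P(|u^Tu'|>x)\le2e^{-Kx^2/2}$. So there are $n_0=\lfloor\exp(K^{2\eta'}/8)\rfloor$ unit vectors $u_i$ with pairwise inner products at most $K^{-1/2+\eta'}$ in absolute value. For large $K$, (\ref{corr}) gives $|\E_0[\ell_{u_i}\ell_{u_{i'}}]|\le\vartheta^2/2$ whenever $i\ne i'$.

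Suppose that a query $F$ has $|\E_0[F\ell_{u_i}]|>\vartheta$ for $n$ indices $i$. Sum over these indices with the appropriate signs and apply Cauchy--Schwarz. This gives $n^2\vartheta^2\le Cn+n^2\vartheta^2/2$, so $n\le2C/\vartheta^2$.

Let the oracle answer $\E_0F$ whenever this is permitted. Fix the internal randomness of an algorithm that makes $q$ queries. For all but $2Cq/\vartheta^2$ indices it receives the same answers and returns the same output. That output is within $C_\beta/2$ of at most one point $C_\beta u_i$. Its average probability of success is therefore at most $(1+2Cq/\vartheta^2)/n_0$. This is below $1/2$ unless $q\ge\exp(K^c)$.

(b) Let $u$ be uniform on the sphere, and let $D=K^{\eta/m^*}$. Project the likelihood ratio of the $p$ IVs onto the centered statistics of degree at most $D$. By the Hoeffding decomposition, the squared norm of this projection is
\[
\sum_{1\le l\le D}\binom pl\E_{u,u'}\big(\E_0[\ell_u\ell_{u'}]\big)^l\le\sum_{1\le l\le D}\big\{Cp\,(lm^*/K)^{m^*/2}\big\}^l .
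\]
Here we used (\ref{corr}) and $\E|u^Tu'|^q\le(q/K)^{q/2}$. The term in braces is at most $CK^{-\eta/2}$, so the sum tends to zero. Cauchy--Schwarz proves (b). \qed

\begin{thebibliography}{99}
\bibitem[Brennan et al.(2021)]{Brennan21} Brennan, M., G. Bresler, S. Hopkins, J. Li, and T. Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. \emph{COLT}.
\bibitem[Burgess and Thompson(2015)]{BT15} Burgess, S. and S. G. Thompson (2015). Multivariable Mendelian randomization: the use of pleiotropic genetic variants to estimate causal effects. \emph{Am. J. Epidemiol.} 181, 251--260.
\bibitem[Burman et al.(2026)]{Burman26} Burman, A., A. Datta, and E. L. Ogburn (2026). Selection-free inference for mode-based estimators under the plurality rule. arXiv:2612.04838.
\bibitem[Cai and Jin(2010)]{CJ10} Cai, T. T. and J. Jin (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.
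\bibitem[Chen et al.(2020)]{CLS20} Chen, S., J. Li, and Z. Song (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. \emph{STOC}.
\bibitem[Damian et al.(2024)]{DPLB24} Damian, A., L. Pillaud-Vivien, J. D. Lee, and J. Bruna (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.
\bibitem[Diakonikolas et al.(2017)]{DKS17} Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\bibitem[Diakonikolas et al.(2021)]{DKPPS21} Diakonikolas, I., D. M. Kane, A. Pensia, T. Pittas, and A. Stewart (2021). Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.
\bibitem[Diakonikolas et al.(2025)]{DIKZ25} Diakonikolas, I., G. Iakovidis, D. M. Kane, and N. Zarifis (2025). Robust learning of multi-index models via iterative subspace approximation. Preprint.
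\bibitem[Diakonikolas et al.(2026)]{DGKPX26} Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
\bibitem[Feldman et al.(2017)]{Feldman17} Feldman, V., E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64(2).
\bibitem[Guo et al.(2018)]{Guo18} Guo, Z., H. Kang, T. T. Cai, and D. S. Small (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80, 793--815.
\bibitem[Hartwig et al.(2017)]{Hartwig17} Hartwig, F. P., G. Davey Smith, and J. Bowden (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. \emph{Int. J. Epidemiol.} 46, 1985--1998.
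\bibitem[Indritz(1961)]{Indritz61} Indritz, J. (1961). An inequality for Hermite polynomials. \emph{Proc. Amer. Math. Soc.} 12, 981--983.
\bibitem[Jin and Cai(2007)]{JC07} Jin, J. and T. T. Cai (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{J. Amer. Statist. Assoc.} 102, 495--506.
\bibitem[Kang et al.(2016)]{Kang16} Kang, H., A. Zhang, T. T. Cai, and D. S. Small (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.} 111, 132--144.
\bibitem[Karmalkar et al.(2019)]{KKK19} Karmalkar, S., A. R. Klivans, and P. K. Kothari (2019). List-decodable linear regression. arXiv:1905.05679.
\bibitem[Kearns(1998)]{Kearns98} Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45, 983--1006.
\bibitem[Kotekal and Gao(2024)]{KG24} Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
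\bibitem[Mei et al.(2026)]{Mei26} Mei, Z., Q. Fan, and Z. Guo (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.
\bibitem[Stefanski(1989)]{Stef89} Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
\bibitem[Tropp(2016)]{Tropp16} Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}, 173--202. Birkh\"auser.
\bibitem[Xu and Li(2024)]{XL24} Xu, Z. and S. Li (2024). Leveraging local distributions in Mendelian randomization: uncertain opinions are invalid. arXiv:2402.02329.
\bibitem[Ye et al.(2021)]{Ye21} Ye, T., J. Shao, and H. Kang (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. \emph{Ann. Statist.} 49, 2079--2100.
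\bibitem[Zhao et al.(2020)]{Zhao20} Zhao, Q., J. Wang, G. Hemani, J. Bowden, and D. S. Small (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. \emph{Ann. Statist.} 48, 1742--1769.
\end{thebibliography}
\end{document}
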